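# Counting Branches in Learned Branch-and-Bound: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Daumé III and Eisner state a bound on the expected number of branches made by branch-and-bound with imperfect node selection and pruning policies. Their argument solves a recursion over the length of the queue. We give a shorter argument that counts one subtree at a time, for binary trees of bounded depth and independent policy errors. The printed bound turns out to omit some of the work done after an optimal node is pruned, and it is false if all branches are counted. We prove both natural repairs. The printed formula holds for the branches that the original case analysis charges, in that analysis's setting of a full-depth optimal path and no fathoming. With one factor removed from one term, the formula holds for all branches, under any selection order and with fathoming. We also show that no repair is needed when non-optimal nodes are expanded with probability at most $1/3$, and that this constant cannot be raised.

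## 1 Introduction

Branch-and-bound (B&B) solves a discrete optimization problem by exploring a tree of subproblems. He, Daumé III and Eisner [1] learn two policies to guide it: one orders the queue of open nodes, and the other decides whether a popped node is expanded. Call a node *optimal* if it contains a fixed optimal solution. Suppose that a non-optimal node outranks an optimal one with probability $\epsilon$, a non-optimal node is expanded with probability $\epsilon_1$, and an optimal node is pruned with probability $\epsilon_2$. For maximum depth $D$ and error rates at most $1/2$, Theorem 1 of [1] bounds the expected number of branches by

$$H=\left(\sigma\sum_{d=0}^{D}(1-\epsilon_2)^d+(1-\epsilon_2)^{D+1}\frac{(1-\epsilon)\epsilon_1}{1-2\epsilon_1}+1\right)D,
\qquad
\sigma=\frac{(1-\epsilon_2)\epsilon\epsilon_1}{1-2\epsilon\epsilon_1}+\frac{\epsilon_2\,\epsilon\,\epsilon_1}{1-2\epsilon_1}. \tag{1}$$

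The derivation uses two lemmas on pops and pushes, follows the queue length from one depth to the next, and solves a recursion in both depth and queue length.

That derivation treats a pruned optimal node in two different ways. Its case analysis charges only the nodes ranked ahead of the pruned node, together with their descendants. This gives the coefficient $\sigma$. Its displayed recursion charges the entire queue, which calls for

$$\sigma^+=\frac{(1-\epsilon_2)\epsilon\epsilon_1}{1-2\epsilon\epsilon_1}+\frac{\epsilon_2\,\epsilon_1}{1-2\epsilon_1}.$$

We write $H^+$ for (1) with $\sigma^+$ in place of $\sigma$. The difference matters: **as a bound on all branches over the whole stated parameter range, (1) is false.** We therefore cannot prove that literal statement. Assuming independent errors, as the calculation in [1] does, we obtain the following.

- **A short proof of the printed formula.** With a full-depth optimal path and no fathoming, $H$ bounds the branches charged by the case analysis. The proof uses a geometric series and one scalar inequality.
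- **A shorter proof for all branches.** The geometric series alone gives $H^+$, for every selection order and with fathoming. It also gives $H$ itself when $\epsilon_2=0$ or $\epsilon_1\le 1/(3-2\epsilon)$.
- **A counterexample.** For each $\epsilon_1\in(1/3,1/2)$ and suitable values of the other parameters, the expected number of branches on an explicit mixed integer linear program (MILP) exceeds $H$.

Our starting point is that deleting the optimal path leaves at most $D$ subtrees. Each can be bounded on its own, so the length of the queue never enters the proof.

## 2 The Branch-and-Bound Framework

Fix a tree of depth at most $D\ge1$ in which every internal node has two children. The optimal nodes $\mathcal F_0^*,\mathcal F_1^*,\ldots$ form a path from the root to a leaf. For $d\ge1$, the $d$-th *side tree* consists of the sibling of $\mathcal F_d^*$ and its descendants. There are at most $D$ side trees, and they partition the non-optimal nodes.

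The queue initially holds the root. A popped node is either dropped or replaced by its two children, and each replacement is a *branch*. Leaves are never branched. An internal node is dropped if the pruning policy rejects it or if it is *fathomed*, that is, ruled out by the usual bound and feasibility tests. Let $B$ be the number of branches made before the queue is empty.

## 3 Control Policies with Independent Errors

We represent the policies' decisions by mutually independent coins, tossed before the search starts.

**Pruning.** Every node has a coin that either *accepts* or *prunes* it. A non-optimal node is accepted with probability $\epsilon_1$, and an optimal node with probability $1-\epsilon_2$. As in the terminal equation of [1], the optimal leaf also has such a coin.

**Selection.** For every non-optimal node $v$ and every $d$, a coin ranks $v$ *ahead* of $\mathcal F_d^*$ with probability $\epsilon$ and *behind* it otherwise. *Round $d$* begins when $\mathcal F_d^*$ and its sibling, if any, have been pushed. The search pops nodes ranked ahead of $\mathcal F_d^*$, including newly created ones, until none remain. It then pops $\mathcal F_d^*$, ending the round. Once no optimal node remains, the queue is emptied in any order.

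**Charged branches.** Suppose that $\mathcal F_d^*$ is popped and pruned. Call a node *stranded* if it was on the queue at the start of round $d$ and ranked behind $\mathcal F_d^*$. Let $B^\circ$ count all branches except those at stranded nodes and their descendants. This is the accounting of case (a) in Section 4 of [1]. The count $B^\circ$ includes every branch made before an optimal node is pruned, and it equals $B$ if none is pruned.

## 4 Analysis

We prove the following bounds.

**Theorem 1.** *Consider a binary tree of depth at most $D$, with independent errors as in Section 3. Let $\epsilon,\epsilon_2\in[0,1]$ and $\epsilon_1\in[0,1/2)$.*

*(a) If the optimal leaf has depth $D$ and there is no fathoming, then $\mathbb E B^\circ\le H$.*

*(b) $\mathbb E B\le H^+$.*

*(c) If $\epsilon_2=0$ or $\epsilon_1\le 1/(3-2\epsilon)$, then $\mathbb E B\le H$.*

*Parts (b) and (c) allow any selection order, any fathoming, and an optimal leaf at any depth.*

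At $\epsilon_1=1/2$, formula (1) divides by zero and gives no finite bound, so we omit that value. Put

$$q=1-\epsilon_2,\qquad Q=q^{D+1},\qquad \mu=\sum_{d=1}^{D+1}q^d,\qquad a=\frac{\epsilon\epsilon_1}{1-2\epsilon\epsilon_1},\qquad c=\frac{\epsilon_1}{1-2\epsilon_1}.$$

Since $\epsilon_2\sum_{d=0}^Dq^d=1-Q$, the two bounds can be written as

$$\begin{aligned}
H/D&=1+a\mu+Q(1-\epsilon)c+(1-Q)\,\epsilon c,\\
H^+/D&=1+a\mu+Q(1-\epsilon)c+(1-Q)\,c.
\end{aligned}\tag{2}$$

For a non-optimal node $v$, let $Z(v)$ count the internal nodes $u$ in its subtree such that every node on the path from $v$ to $u$, including both ends, is accepted. Whatever the selection order or fathoming, at most $Z(v)$ branches occur in this subtree.

**Lemma 1.** *$\mathbb E Z(v)\le b$, where $b=\min(D\epsilon_1,c)$.*

A minimum is at most any weighted average, and $\epsilon\epsilon_1\le a$. Hence

$$b\le \epsilon D\epsilon_1+(1-\epsilon)c\le a(D+1)+(1-\epsilon)c. \tag{3}$$

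The second lemma is needed only for part (a). In that setting, let $J$ be the depth of the first pruned optimal node, with $J=D+1$ if there is none.

**Lemma 2.** *In the setting of part (a), conditional on $J=j\le D$, each side tree contributes at most $aj+\epsilon c$ to $B^\circ$ in expectation.*

Appendix A proves both lemmas from the definitions.

**Proof of (a).** We have $\Pr(J\ge d)=q^d$ for $1\le d\le D+1$, so $\mathbb EJ=\mu$ and $\Pr(J=D+1)=Q$. Fix a side tree, whose coins are independent of $J$, and condition on $J$.

If $J=D+1$, its expected contribution is at most $aJ+(1-\epsilon)c$, by Lemma 1 and (3). Otherwise it is at most $aJ+\epsilon c$, by Lemma 2. Averaging over $J$ gives at most

$$a\mu+Q(1-\epsilon)c+(1-Q)\epsilon c.$$

There are $D$ side trees and at most $D$ branches at optimal nodes. By (2), the total is at most $H$. ∎

**Proof of (b).** The node $\mathcal F_{d-1}^*$ is branched, and the $d$-th side tree entered, only if the first $d$ optimal nodes are accepted. This event has probability $q^d$ and is independent of the coins in the side tree. Lemma 1 gives

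$$\mathbb EB\le(1+b)\sum_{d=1}^Dq^d\le(1+b)D. \tag{4}$$

Multiplying (3) by $Q$ and using $(D+1)Q\le\mu$, we get

$$Qb\le a\mu+Q(1-\epsilon)c. \tag{5}$$

Thus $H^+/D\ge1+Qb+(1-Q)c\ge1+b$. ∎

**Proof of (c).** If $\epsilon_2=0$, then $H=H^+$. Suppose instead that $\epsilon_1\le1/(3-2\epsilon)$, which is equivalent to $(c-1)/2\le\epsilon c$. Expanding $(1-q^d)(1-q^{D+1-d})\ge0$ gives $q^d+q^{D+1-d}\le1+Q$. Pairing the terms of the sum in (4) therefore yields

$$\frac{\mathbb EB}{D}\le\frac{(1+b)(1+Q)}2=1+Qb+(1-Q)\frac{b-1}2\le1+Qb+(1-Q)\epsilon c.$$

By (5) and (2), the last expression is at most $H/D$. ∎

With error-free policies, all three bounds equal $D$. In general, (4) gives $\mathbb EB\le D(1-\epsilon_1)/(1-2\epsilon_1)$. This is linear in $D$ for fixed $\epsilon_1<1/2$, whereas $H$ is quadratic when $\epsilon_2=0$ and $\epsilon\epsilon_1>0$.

## 5 Counterexamples

**Instance.** We use the familiar tent-function device to keep every LP bound loose. Consider the MILP

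$$\min\ \sum_{i=1}^D(x_i-2Dy_i)\quad\text{subject to}\quad 0\le y_i\le x_i,\quad y_i\le1-x_i,\quad x_i\in\{0,1\}.$$

Every feasible solution has $y=0$, so the unique optimum is $x=y=0$, with value $0$. At a node where some $x_i$ is not yet fixed, the LP relaxation sets $x_i=y_i=1/2$ for all such $i$ and has negative value. Such a node is feasible, and its lower bound is below the value of every solution, so it cannot be fathomed. Plain LP-based B&B thus works on the complete binary tree of depth $D$ and fathoms no internal node.

**Exact count.** On this instance, an internal node is branched exactly when it and all its ancestors are accepted. For every selection order, it follows that

$$\mathbb EB=\sum_{d=1}^Dq^d\Bigl(1+\epsilon_1\sum_{i=0}^{D-d-1}(2\epsilon_1)^i\Bigr)=(1+c)\sum_{d=1}^Dq^d-R, \tag{6}$$

where $R=c\sum_{d=1}^Dq^d(2\epsilon_1)^{D-d}$ lies between $0$ and $c/(1-2\epsilon_1)$.

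**A numerical violation.** Take $D=1000$, $\epsilon=\epsilon_2=0.001$ and $\epsilon_1=0.45$. Then $c=4.5$, $R\le45$ and $Q\le q^D\le e^{-1}<0.37$. Equation (6) gives

$$\mathbb EB\ge5.5\cdot999\cdot0.63-45>3400.$$

On the other hand, $a\mu\le1001a<0.46$, so (2) gives

$$H<1000\,(1+0.46+1.67+0.01)=3140.$$

**The constant $1/3$.** By Theorem 1(c), $\mathbb EB\le H$ whenever $\epsilon_1\le1/3$. Now fix $\epsilon_1\in(1/3,1/2)$, so that $c>1$. Take $\epsilon=0$ and $\epsilon_2=t/D$ for a fixed $t>0$. As $D\to\infty$, (6) and (2) give

$$\frac{\mathbb EB}D\to(1+c)\frac{1-e^{-t}}t,\qquad \frac HD\to1+ce^{-t}.$$

The first limit minus the second is $(c-1)t/2+O(t^2)$, which is positive for small $t$. So the printed bound can fail at every such $\epsilon_1$.

At $t=\ln c$, the ratio of the two limits is $(c-1/c)/(2\ln c)$, which is unbounded as $\epsilon_1\to1/2$. Multiplying $H$ by a universal constant would therefore not repair it.

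**The depth assumption.** We take $D$ to bound the depth of the whole tree, as in Section 5 of [1]. Bounding only the optimal path would not suffice, even for part (a). With infinite complete side trees and $\epsilon_2=0$, we would have

$$\mathbb EB^\circ=\mathbb EB=(1+c)D=H+\bigl(\epsilon c-a(D+1)\bigr)D.$$

For fixed $D$ and $\epsilon\in(0,1/2]$, this exceeds $H$ when $\epsilon_1$ is close to $1/2$.

## 6 Related Work

The error model, the division of the search by optimal nodes, and the constants $a$ and $c$ come from [1]. We use none of its lemmas. Our comments on its derivation concern the main text; we have not seen the supplementary appendices, and the counterexample does not depend on them.

The closest later analysis we know is Theorem 1 of Shen et al. [2]. It concerns the expected number of nodes explored by a pruning policy with the same error rates $\epsilon_1$ and $\epsilon_2$, and its hypotheses involve no ranking error. Bounding the search through pruning errors alone is therefore not new. We have not examined that proof, and we claim no priority for the growth rate in (4). We know of no earlier simplification or correction of (1).

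Our tools are classical. Lemma 1 is the mean-progeny calculation for a Galton–Watson process [3]. Splitting a search into a solution path and the subtrees that leave it is standard in the average-case analysis of heuristic search [4], and it has recently been used for learned branch selection [5]. Song et al. [6] analyze an imperfect search policy through a random walk and obtain a similar factor $1/(1-2\epsilon)$. Our contribution is to recognize (1) as $D$ times an average over the depth at which the optimal path is lost. This gives the short proof and identifies the missing branches.

## 7 Conclusion

For bounded-depth binary trees with independent errors, the analysis of [1] can be replaced by a count within each side tree. The printed formula bounds the charged branches when the optimal path has full depth and fathoming is ignored. To bound all branches, it suffices to replace $\sigma$ by $\sigma^+$ or to assume $\epsilon_1\le1/3$. Without fathoming, the total count does not depend on the selection order. A bound that explains the benefit of good node selection would need to model how early incumbents cause fathoming.

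## A Proofs of the Lemmas

**Proof of Lemma 1.** There are at most $2^i$ internal nodes $i$ levels below $v$, and none for $i\ge D$. Each counts toward $Z(v)$ with probability $\epsilon_1^{i+1}$. Hence

$$\mathbb EZ(v)\le\epsilon_1\sum_{i=0}^{D-1}(2\epsilon_1)^i\le\min(D\epsilon_1,c).\qquad∎$$

**Proof of Lemma 2.** Conditioning on $J=j$ affects only the pruning coins of optimal nodes. For $0\le k\le j$, place a non-optimal node $v$ on the queue at the start of round $j-k$. The contribution of its subtree to $B^\circ$ depends only on that subtree's pruning coins and its ranking coins from this round onward. Let $f_k$ be the largest expected contribution over all $v$. It is finite because the tree is finite.

For $k=0$, the node is stranded unless it is ranked ahead, so $f_0\le\epsilon c$ by Lemma 1.

For $k\ge1$, the node waits for the next round with probability $1-\epsilon$. With probability at most $\epsilon\epsilon_1$ it is branched, and its children enter the current round with their own independent coins. Since this is not round $j$, they are treated exactly like nodes present at its start. In the remaining case the node is dropped. Therefore

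$$f_k\le(1-\epsilon)f_{k-1}+\epsilon\epsilon_1(1+2f_k).$$

As $1-\epsilon\le1-2\epsilon\epsilon_1$, rearranging gives $f_k\le f_{k-1}+a$, and so $f_k\le aj+\epsilon c$ for all $k\le j$. The root of a side tree either enters the queue at the start of one of the rounds $1,\dots,j$ or never enters it, which proves the lemma. ∎
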